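# BREGMAN PROXIMAL ALGORITHMS WITH NONSUMMABLE ERRORS: DEFINABLE KERNELS AND BOUNDARY SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski (2010) proved that the Bregman proximal algorithm tolerates small nonsummable errors if the objective is convex and coercive and its domain lies inside the zone of the kernel. We consider convex problems in $R^n$ whose compact solution set may meet a curved boundary of the zone, with errors of size $\delta$ in the optimality condition. If the kernel is definable in an o-minimal structure and the objective is finite and definable near the solution set, then for arbitrary nonsummable steps all late iterates are $O(\sqrt\delta)$-optimal. The exponent $1/2$ is best possible. For definable kernels, stability also holds for objectives of class $C^{\max\{1,n-1\}}$, and it can fail in the class $C^{n-2}$ when $n\ge4$. For the original error criteria we remove the upper bound on the steps and relax the assumption on the domain.

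*2020 Mathematics Subject Classification:* 90C25, 65K05, 03C64.

*Key words and phrases:* Bregman distance, computational error, Morse–Sard theorem, o-minimal structure, proximal method.

## 1. Introduction

Let $S\subset R^n$ be nonempty, open and convex. A *kernel* with zone $S$ is a strictly convex $C^1$ function $\psi:S\to R^1$. Its Bregman distance is
$$D(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle .$$
Let $f:R^n\to R^1\cup\{\infty\}$ be convex and lower semicontinuous, with $\operatorname{dom}f\cap S\neq\emptyset$. We study the problem
$$(P)\qquad \min\{f(x):\ x\in\bar S\}$$
under the following standing assumption.

(A) The solution set $X_*$ of (P) is nonempty and bounded.

We write $f_*$ for the optimal value, $\rho(x,X_*)$ for the Euclidean distance to $X_*$, and $B(x,r)$, $\bar B(x,r)$ for open and closed balls.

The algorithm of Censor and Zenios [3] is $x^{(k+1)}=T_{\lambda_k}x^{(k)}$, where $\lambda_k>0$ and $T_\lambda x$ minimizes $f+\lambda^{-1}D(\cdot,x)$. Chen and Teboulle [4] showed that
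$$f(x^{(k)})\le f(u)+\sigma_k^{-1}D(u,x^{(0)}),\qquad \sigma_k=\lambda_0+\dots+\lambda_{k-1}.\tag{1.1}$$
In these papers $\psi$ is a Bregman function. Of the axioms for such functions we shall use only the following, and only where this is stated.

(B) $\psi$ extends to a continuous strictly convex function on $\bar S$, and $D(u,x_j)\to0$ whenever $x_j\in S$ and $x_j\to u$.

Zaslavski [18] allowed errors which need not tend to zero, in either of the forms
$$\|x^{(k+1)}-T_{\lambda_k}x^{(k)}\|\le\delta,\tag{1.2}$$
$$f(x^{(k+1)})+\lambda_k^{-1}D(x^{(k+1)},x^{(k)})\le\min_{z\in\bar S}\{f(z)+\lambda_k^{-1}D(z,x^{(k)})\}+\delta.\tag{1.3}$$

**Theorem 1.1** ([18, Theorems 1.2 and 1.3]). *Let $\psi$ be a Bregman function with $\operatorname{ran}\nabla\psi=R^n$, and let $\operatorname{dom}f\subset S$. Let $Z\subset S$ be compact, $0<\bar\lambda_0<\bar\lambda_1$ and $\epsilon>0$. There are $\delta>0$ and $n_0$ with the following property. If $\lambda_k\in[\bar\lambda_0,\bar\lambda_1]$, $x^{(k)}\in S$ and $x^{(0)}\in Z$, then (1.2) for all $k$ implies $\rho(x^{(k)},X_*)\le\epsilon$ for $k\ge n_0$, and (1.3) for all $k$ implies $f(x^{(k)})\le f_*+\epsilon$ for $k\ge n_0$.*

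This theorem has two limitations. First, the inclusion $\operatorname{dom}f\subset S$ means that the constraint encoded by $\psi$ is never active. Second, the axioms exclude curved zones. Pauwels [11] proved that a Legendre kernel which is continuous on a compact set $\bar S$ can satisfy (B) only if $\bar S$ is a polytope. Thus the von Neumann entropy on density matrices is excluded, and so is
$$\psi_0(x)=-(1-\|x\|^2)^{1/2},\qquad S=B(0,1).$$

Our aim is to overcome both limitations. On the disc the criteria (1.2) and (1.3) are too weak even for linear $f$ (Remark 6.1). We therefore measure the error in the optimality condition. A finite or infinite sequence $\{x^{(k)}\}\subset S$, with steps $\lambda_k>0$, is called a *$\delta$-trajectory* if
$$\lambda_k^{-1}\big(\nabla\psi(x^{(k)})-\nabla\psi(x^{(k+1)})\big)\in\partial_\delta f(x^{(k+1)})+\bar B(0,\delta)\tag{1.4}$$
for all $k$, where $\partial_\delta$ is the $\delta$-subdifferential. This combines the criteria of Eckstein [6] and Kiwiel [7], as is also done by Yang and Toh [16].

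We call the pair $(f,\psi)$ *stable* if for every $\epsilon>0$ there is $\delta>0$ with the following property. For every compact $Z\subset S$ there is $\tau>0$ such that all $\delta$-trajectories starting in $Z$ satisfy
$$\rho(x^{(k)},X_*)\le\epsilon\quad\text{whenever }\sigma_k\ge\tau .$$
Here $\delta$ depends neither on the starting point nor on the steps. Applied to the tails of a sequence, stability gives $\rho(x^{(k)},X_*)\to0$ whenever $\sigma_k\to\infty$ and the errors tend to zero, however slowly.

The convergence theorems of [6] and [16] assume summable errors. The last-iterate estimates of Liu and Zhou [9] for mirror descent allow general strongly convex kernels, but for constant steps their error term carries a factor $\log k$. Persistent errors in Euclidean or Hilbert geometry are treated by Zaslavski [19], by Le, Mordukhovich and Théra [8] through Tikhonov regularization, and by Bolte, Le, Moulines and Pauwels [2] for the subgradient method with semialgebraic objectives. These results do not give stability at a curved boundary of the zone.

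Fix an o-minimal structure on the real field [5]. The word *definable* refers to this structure. Examples are the semialgebraic sets and the structure $R_{\exp}$ [15]. The kernels $\psi_0$, $\sum x_i\log x_i$, $\operatorname{tr}(X\log X)$ and $-\log\det X$ are all definable in $R_{\exp}$. Our main results are the next three theorems, in which (B) is not assumed.

**Theorem 1.2.** *Let $\psi$ be definable, and let $f$ be finite and definable on an open neighborhood of $X_*$. There are $a_0,\delta_0,C>0$, depending only on $f$ and $\psi$, such that every $\delta$-trajectory with $0<\delta\le\delta_0$ satisfies*
$$f(x^{(k)})\le f(u)+\sigma_k^{-1}D(u,x^{(0)})+C\sqrt\delta\tag{1.5}$$
*for all $u\in S$ and $k\ge1$ with $f(u)+\sigma_k^{-1}D(u,x^{(0)})\le f_*+a_0$. In particular, $(f,\psi)$ is stable, and $\limsup_k f(x^{(k)})\le f_*+C\sqrt\delta$ if $\sigma_k\to\infty$.*

Thus, near the optimal value, the errors add to (1.1) a term which is independent of $k$ and of the steps. Its exponent is the same for all such problems. The constant $C$ is not explicit.

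**Theorem 1.3.** *Let $\psi$ be definable and put $d=\max\{1,n-1\}$. Assume that $f=g+\varphi$ on an open convex neighborhood of $X_*$, where $g$ is finite, convex and definable, and $\varphi$ is of class $C^d$. Then $(f,\psi)$ is stable.*

Affine equality constraints are covered by applying these theorems in the corresponding affine subspace. The next theorem shows that the exponent is sharp, that for $n\ge4$ the integer order of smoothness is sharp, and that neither the definability of $\psi$ nor the finiteness of $f$ near $X_*$ can be omitted.

**Theorem 1.4.**

*(i) For every $\alpha>1/2$ there is a convex semialgebraic $f:R^2\to R^1$ such that, for the kernel $\psi_0$ and every small $\delta>0$, some $\delta$-trajectory with $\lambda_k\equiv1$ satisfies $\limsup_k f(x^{(k)})\ge f_*+\delta^\alpha$.*

*(ii) For every $n\ge4$ there is a convex $f\in C^{n-2}(R^n)$ such that $(f,\psi_0)$ is not stable.*

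*(iii) For every $n\ge4$ there are a convex $f\in C^\infty(R^n)$, definable in $R_{\exp}$, and a bounded kernel $\psi$ with bounded zone and $\operatorname{ran}\nabla\psi=R^n$, such that $(f,\psi)$ is not stable.*

*(iv) There is a convex semialgebraic $f$ on $R^2$, Lipschitz on the closed unit disc and infinite outside it, such that $(f,\psi_0)$ is not stable.*

Under (B) no regularity of $f$ is needed. We call $\psi$ *separable* if $S$ is a product of intervals and $\psi(x)=\sum_i\psi_i(x_i)$.

**Theorem 1.5.** *Let $\psi$ satisfy (B).*

*(i) The pair $(f,\psi)$ is stable.*

*(ii) Assume also that $\operatorname{ran}\nabla\psi=R^n$, and that either $X_*\subset S$ or $\psi$ is separable. Then the conclusion of Theorem 1.1 holds with $[\bar\lambda_0,\infty)$ in place of $[\bar\lambda_0,\bar\lambda_1]$.*

Part (ii) contains Theorem 1.1.

Several earlier ideas enter the proofs. We examine the last visits of a trajectory to the levels of $f$, as Beretta, Cesari, Colomboni and Paudice [1] do for the Euclidean subgradient method. Their argument with obtuse angles is replaced here by a cell decomposition and an integral inequality along curves in the cells. The passage from definable to smooth functions follows Yomdin's approach to Sard's theorem [17]. Parts (ii) and (iii) of Theorem 1.4 use Whitney's example [14], which also inspired the nonconvex counterexamples of Ríos-Zertuche [12]. The trapping argument in Lemma 7.1 is of a kind familiar from dual averaging; see [10].

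Section 2 collects basic estimates. Section 3 prepares the proofs of Theorems 1.2 and 1.3, which are given in Section 4. Sections 5 and 6 are devoted to Theorem 1.4, and Section 7 to Theorem 1.5.

## 2. Basic Estimates

From now on we normalize $f_*=0$. Put
$$X(a)=\{x\in\bar S:\ f(x)\le a\}.$$
By (A) and [13, Corollary 8.7.1] these sets are compact. Hence every neighborhood of $X_*$ contains $X(a)$ for small $a>0$. Convexity along a segment from $\operatorname{dom}f\cap S$ to $X_*$ shows that $\inf_Sf=0$.

Fix $u_*\in X_*$ and $c_0\ge1+2\operatorname{diam}X(1)$. If $x\in\bar S$ and $1<f(x)<\infty$, then $u_*+(x-u_*)/f(x)\in X(1)$. It follows that
$$1+\|u-x\|\le c_0\max\{1,f(x)\},\qquad u\in X(1),\ x\in\bar S.\tag{2.1}$$
Throughout the paper we write $\eta=c_0\delta$.

Given a $\delta$-trajectory, let $\ell_k$ be the affine function tangent to $\psi$ at $x^{(k)}$, so that $D(\cdot,x^{(k)})=\psi-\ell_k$. By (1.4), for every $u\in\operatorname{dom}f$,
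$$\begin{aligned}\lambda_k\big[f(x^{(k+1)})-f(u)-\delta(1+\|u-x^{(k+1)}\|)\big]&\le\langle\nabla\psi(x^{(k+1)})-\nabla\psi(x^{(k)}),u-x^{(k+1)}\rangle\\&=\ell_{k+1}(u)-\ell_k(u)-D(x^{(k+1)},x^{(k)}).\end{aligned}\tag{2.2}$$
It will be important that $u$ may lie outside $\bar S$.

**Lemma 2.1.** *Let $\eta\le1/2$, $u\in S$, $k\ge1$ and $b:=f(u)+\sigma_k^{-1}D(u,x^{(0)})\le1/2$. Then $f(x^{(j)})\le b+\eta$ for some $j\in\{1,\dots,k\}$. Moreover, every $\delta$-trajectory satisfies*
$$f(x^{(i+1)})\le f(x^{(i)})+\eta\quad\text{whenever } f(x^{(i)})\le1/2.\tag{2.3}$$

*Proof.* Sum (2.2) over the first $k$ steps. By (2.1) and the inequality $\ell_k(u)-\ell_0(u)\le D(u,x^{(0)})$, there is $j$ with
$$f(x^{(j)})-\eta\max\{1,f(x^{(j)})\}\le b.$$
If $f(x^{(j)})>1$, the left side exceeds $1/2$, which is impossible. This proves the first assertion. Applying it to the single step from $x^{(i)}$, with $u=x^{(i)}$, gives (2.3). ∎

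**Lemma 2.2.** *Let $Z$ be a compact subset of $S$, or a compact subset of $\bar S$ if (B) holds. For every $\epsilon>0$ there is $\beta>0$ such that $u\in Z$, $x\in S$ and $D(u,x)\le\beta$ imply $\|u-x\|\le\epsilon$.*

*Proof.* In the first case decrease $\epsilon$ so that $Z+\bar B(0,\epsilon)\subset S$. Suppose that $\|u-x\|>\epsilon$, and let $x'\in S$ be the point of $[u,x]$ at distance $\epsilon$ from $u$. By monotonicity of $\nabla\psi$,
$$D(u,x)-D(u,x')=D(x',x)+\langle\nabla\psi(x')-\nabla\psi(x),u-x'\rangle\ge0 .$$
By the gradient inequality at $x'$,
$$D(u,x')\ge\psi(u)+\psi(x')-2\psi((u+x')/2).$$
The right side is continuous and positive on the compact set of pairs $(u,x')\in Z\times\bar S$ with $\|u-x'\|=\epsilon$. Any $\beta$ below its minimum will do. ∎

## 3. Auxiliary Results for Theorems 1.2 and 1.3

In this section and the next, $f$ is finite on the neighborhood of $X_*$ given in the theorem under consideration. Choose polytopes $Q$ and $U$ in this neighborhood, and $a_1\in(0,1/2]$, such that
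$$X(a_1)\subset Q\subset\operatorname{int}U.$$
Enlarge $c_0$ so that $c_0\ge1+\operatorname{diam}U$, and assume that $0<\eta\le1/2$. For $g:U\to R^1$ and $x\in U$ put
$$\partial^U_\zeta g(x)=\{w:\ g(u)\ge g(x)+\langle w,u-x\rangle-\zeta\ \text{ for all }u\in U\}.$$

For $a\in(0,a_1]$ let $H(a,\delta)$ be the supremum of $f(x^{(m)})-f(x^{(0)})$ over all finite $\delta$-trajectories $x^{(0)},\dots,x^{(m)}$, $m\ge0$, which lie in $X(a)$.

**Lemma 3.1.** *Let $u\in S$ and $b=f(u)+\sigma_k^{-1}D(u,x^{(0)})$. If $b+H(a,\delta)+2\eta\le a$, then $f(x^{(k)})\le b+\eta+H(a,\delta)$.*

*Proof.* Take $j\le k$ from Lemma 2.1. Then $x^{(j)}\in X(a)$. If $x^{(j)},\dots,x^{(m)}\in X(a)$, then
$$f(x^{(m)})\le b+\eta+H(a,\delta)\le a-\eta,$$
and (2.3) places the next iterate in $X(a)$. By induction this estimate holds for $m=k$. ∎

To estimate $H$, consider a $\delta$-trajectory $x^{(0)},\dots,x^{(m)}$ in $X(a)$. Call an index $i$ a *record* if $f(x^{(i)})\le f(x^{(l)})$ for all $l\in\{i,\dots,m\}$. For records $i<m$ put
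$$h=D(\cdot,x^{(m)}),\qquad s_i=\sigma_m-\sigma_i,\qquad v_i=s_i^{-1}\nabla h(x^{(i)}).$$

**Lemma 3.2.** *(i) Every record $i<m$ satisfies*
$$h(x^{(i)})\le\eta s_i,\qquad v_i\in\partial^U_\eta f(x^{(i)}).\tag{3.1}$$

*(ii) Let the records $i<m$ be partitioned into classes $I_1,\dots,I_N$. Let $\beta_\nu\ge0$ be such that $f(x^{(i')})-f(x^{(i)})\le\beta_\nu$ whenever $i<i'$ belong to $I_\nu$. Then*
$$f(x^{(m)})-f(x^{(0)})\le\sum_{\nu=1}^N(\beta_\nu+\eta).$$

*Proof.* (i) Let $u\in U$ and sum (2.2) for $k=i,\dots,m-1$. Since $i$ is a record,
$$s_i\big[f(x^{(i)})-f(u)-\eta\big]\le\ell_m(u)-\ell_i(u)=-h(x^{(i)})-\langle\nabla h(x^{(i)}),u-x^{(i)}\rangle .$$
The choice $u=x^{(i)}$ gives the first relation in (3.1). The second follows because $h\ge0$.

(ii) The first record in $\{l,\dots,m\}$ is the first index at which $f(x^{(i)})$ attains its minimum over this set. Hence the value at the first record is at most $f(x^{(0)})$. For the same reason, and by (2.3), the value grows by at most $\eta$ from one record to the next.

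Start at the first record, pass to the last member of its class, and then to the next record. Repeat until $m$ is reached. No class is used twice, and the class $I_\nu$ contributes at most $\beta_\nu+\eta$. ∎

The next lemma supplies the classes. Its constant does not depend on the center $z$ of the Bregman distance, which may be arbitrarily close to the boundary of $S$.

**Lemma 3.3.** *Let $\psi$ be definable, let $g:U\to R^1$ be bounded and definable, and let $d$ be a natural number. There is $K$ with the following property.*

*Let $z\in S$ and $h=D(\cdot,z)$. Let $P$ be a polynomial of degree at most $d$, let $B$ be a closed ball of radius $r$, and let $\zeta\in(0,1]$ and $\gamma\ge0$. Let $E$ be the set of all $(s,x,w)\in(0,\infty)\times(S\cap Q\cap B)\times R^n$ such that*
$$h(x)\le\zeta s,\qquad w\in\partial^U_\zeta g(x),\qquad\|s^{-1}\nabla h(x)-w-\nabla P(x)\|\le\gamma.\tag{3.2}$$
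*Then $E$ can be partitioned into at most $K$ sets so that*
$$(g+P)(x')-(g+P)(x)\le K(\sqrt\zeta+\gamma r)\tag{3.3}$$
*whenever $(s,x,w)$ and $(s',x',w')$ lie in the same set and $s'\le s$.*

*Proof.* Choose $r_0>0$ with $Q+\bar B(0,r_0)\subset U$. The second condition in (3.2) gives
$$\|w\|\le L:=r_0^{-1}(\sup g-\inf g+1).$$

*Step 1: the partition and the curves.* Collect $z$, the coefficients of $P$, the center and radius of $B$, $\zeta$ and $\gamma$ into a parameter $p$, and write $E=E_p$. The set $\{(p,s,x,w):(s,x,w)\in E_p\}$ is definable. By the cell decomposition theorem [5, Chapter 3] it is a finite disjoint union of cells, with the coordinates taken in the displayed order. Their fibers over $p$ form our partition.

Recall that in a cell each coordinate either equals a continuous definable function of the preceding coordinates, or ranges over the open interval between two such functions, which may also be identically $\pm\infty$. For the coordinates of $x$ and $w$ these functions are finite, because $x\in Q$ and $\|w\|\le L$.

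Let $(s,x,w)$ and $(s',x',w')$ lie in one fiber, with $s'\le s$. Put $s(t)=(1-t)s+ts'$ for $t\in[0,1]$, and define the remaining coordinates successively. A coordinate of the first kind is determined by its predecessors. For a coordinate of the second kind, interpolate linearly its relative position in its interval. We obtain a continuous curve $(s(t),x(t),w(t))$ in $E$ which joins the two points, and $\dot s\le0$.

These curves form a definable family, parametrized by $p$ and the endpoints. By the $C^1$ monotonicity theorem and uniform finiteness [5, Chapters 3 and 7], there is a number $K_1$, common to the whole family, such that $[0,1]$ splits into at most $K_1$ intervals in whose interiors all coordinates of the curve are $C^1$ and monotone. Hence the curve is absolutely continuous, and the lengths of $x(\cdot)$ and $w(\cdot)$ satisfy
$$l_x\le nK_1\min\{2r,\operatorname{diam}Q\},\qquad l_w\le2nK_1L.\tag{3.4}$$

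*Step 2: the kernel along the curve.* Since $h\ge0$ and $\dot s\le0$, for almost all $t$,
$$\frac{d}{dt}\,\frac{h(x(t))}{s(t)}\ge\Big\langle\frac{\nabla h(x(t))}{s(t)},\dot x(t)\Big\rangle .$$
The quotient $h(x(t))/s(t)$ takes its values in $[0,\zeta]$. Integrating and using the last condition in (3.2), we get
$$\int_0^1\langle w(t),\dot x(t)\rangle\,dt+P(x')-P(x)\le\zeta+\gamma l_x.\tag{3.5}$$

*Step 3: the function $g$ along the curve.* Let $J=\lceil\zeta^{-1/2}\rceil$. Choose $0=t_0\le\dots\le t_J=1$ so that $w(\cdot)$ has length at most $l_w/J$ on each $[t_{j-1},t_j]$. By the second condition in (3.2),
$$g(x(t_j))-g(x(t_{j-1}))\le\langle w(t_j),x(t_j)-x(t_{j-1})\rangle+\zeta .$$
Summation gives
$$g(x')-g(x)\le\int_0^1\langle w(t),\dot x(t)\rangle\,dt+\frac{l_wl_x}{J}+J\zeta .$$
Together with (3.5), this bounds the left side of (3.3) by $(3+l_wl_x)\sqrt\zeta+\gamma l_x$. The lemma now follows from (3.4). ∎

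## 4. Proofs of Theorems 1.2 and 1.3

*Proof of Theorem 1.2.* Consider a $\delta$-trajectory $x^{(0)},\dots,x^{(m)}$ in $X(a_1)$. Apply Lemma 3.3 with $g=f|_U$, $z=x^{(m)}$, $P=0$, $\gamma=0$, $\zeta=\eta$ and a ball containing $Q$. By (3.1), the triple $(s_i,x^{(i)},v_i)$ belongs to $E$ for every record $i<m$.

Since $s_i$ decreases with $i$, the partition of $E$ divides the records into at most $K$ classes to which Lemma 3.2(ii) applies with $\beta_\nu=K\sqrt\eta$. Thus
$$H(a_1,\delta)\le K(K\sqrt\eta+\eta).$$
Consequently $H(a_1,\delta)+2\eta\le C\sqrt\delta$, where $C$ depends only on $f$ and $\psi$. Put $a_0=a_1/2$, and choose $\delta_0$ with $c_0\delta_0\le1/2$ and $C\sqrt{\delta_0}\le a_0$. Lemma 3.1 now gives (1.5).

The remaining assertions follow from (1.5), because $\inf_Sf=0$, the function $D(u,\cdot)$ is bounded on compact subsets of $S$, and the sets $X(a)$ shrink to $X_*$. ∎

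*Proof of Theorem 1.3.* Given $\epsilon>0$, fix $a\in(0,a_1]$ such that $\rho(\cdot,X_*)\le\epsilon$ on $X(a)$. It suffices to show that
$$H(a,\delta)\le a/2\quad\text{for all small }\delta>0.\tag{4.1}$$
Indeed, fix such a $\delta$ with $\eta\le a/8$, and fix $u\in S$ with $f(u)\le a/8$. Lemma 3.1 then gives $x^{(k)}\in X(a)$ as soon as $k\ge1$ and $\sigma_k\ge8a^{-1}D(u,x^{(0)})$.

*Step 1: a covering.* For $r\in(0,1]$ the set
$$Z_r=\{x\in X(a):\ B(x,r)\subset S\}$$
is a compact subset of $S$. The other points of $X(a)$ are within distance $r$ of a fixed bounded part of $\partial S$. This part lies in the boundary of a convex body, and that boundary is the image of a sphere under the nearest point projection, which is $1$-Lipschitz. So it is covered by at most $cr^{1-n}$ balls of radius $r$, with $c$ independent of $r$. After enlarging and recentering the balls, we find that $X(a)\setminus Z_r$ is covered by at most $cr^{1-n}$ closed balls $B$ of radius $4r$ centered in $X(a)$.

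Let $P_B$ be the Taylor polynomial of $\varphi$ of degree $d$ at the center of $B$. The derivatives of order $d$ are uniformly continuous on $U$. Hence
$$\|\nabla\varphi-\nabla P_B\|\le\gamma(r)\ \text{ on }U\cap B,\qquad\gamma(r)=o(r^{d-1}),\tag{4.2}$$
uniformly in $B$. Let $K$ be the constant of Lemma 3.3 for $g|_U$ and $d$. Since $d\ge n-1$, we can fix $r$ so that
$$Kcr^{1-n}(4K+8)\,r\gamma(r)\le a/8.\tag{4.3}$$

Now consider a $\delta$-trajectory $x^{(0)},\dots,x^{(m)}$ in $X(a)$. We divide its records $i<m$ into classes. Below, $o(1)$ refers to $\delta\to0$ and is uniform over all such trajectories.

*Step 2: low records.* The records with $f(x^{(i)})\le a/4$ form one class, with $\beta_\nu=a/4$.

*Step 3: interior records.* The remaining records with $x^{(i)}\in Z_r$ form a second class. Let $i$ be one of them, and let $\eta\le a/8$. Testing the inclusion in (3.1) at $u_*$ gives $c_0\|v_i\|\ge a/8$. With $t=16c_0\eta/a$ we obtain
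$$h(x^{(i)})\le\eta s_i=\eta\,\frac{\|\nabla h(x^{(i)})\|}{\|v_i\|}\le\frac t2\,\|\nabla h(x^{(i)})\| .$$
Let $e=-tv_i/\|v_i\|$. For $t\le r/2$,
$$0\le h(x^{(i)}+e)=h(x^{(i)})-t\|\nabla h(x^{(i)})\|+D(x^{(i)}+e,x^{(i)}).$$
Hence
$$D(x^{(i)},x^{(m)})=h(x^{(i)})\le D(x^{(i)}+e,x^{(i)})=o(1).$$
By Lemma 2.2, $\|x^{(i)}-x^{(m)}\|=o(1)$. Since $f$ is uniformly continuous on $U$, this class has $\beta_\nu=o(1)$.

*Step 4: boundary records.* Assign each remaining record $i$ to a ball $B$ containing $x^{(i)}$, and put $w_i=v_i-\nabla\varphi(x^{(i)})$. There is a function $\omega\ge0$ with $\omega(0+)=0$ such that
$$\varphi(x+t(u-x))\le\varphi(x)+t\langle\nabla\varphi(x),u-x\rangle+t\omega(t)$$
for $x,u\in U$ and $t\in(0,1]$. Test the inclusion in (3.1) at $x^{(i)}+t(u-x^{(i)})$ with $t=\sqrt\eta$, use the convexity of $g$, and divide by $t$. This yields
$$w_i\in\partial^U_\zeta g(x^{(i)}),\qquad\zeta=\sqrt\eta+\omega(\sqrt\eta).$$
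For small $\delta$ we have $\eta\le\zeta\le1$. So $(s_i,x^{(i)},w_i)$ satisfies (3.2) with $z=x^{(m)}$, $P=P_B$ and $\gamma=\gamma(r)$.

By (4.2), the function $f-(g+P_B)$ varies by at most $8r\gamma(r)$ on $U\cap B$. Lemma 3.3 therefore divides the records assigned to $B$ into at most $K$ classes with
$$\beta_\nu=K\sqrt\zeta+(4K+8)r\gamma(r).$$

There are at most $2+Kcr^{1-n}$ classes altogether, and this bound does not depend on $\delta$. Lemma 3.2(ii) and (4.3) give $H(a,\delta)\le a/4+a/8+o(1)$. This proves (4.1) and the theorem. ∎

## 5. An Auxiliary Result for Theorem 1.4

Let $G:R^n\to[0,\infty)$ be positively homogeneous and positive off the origin, with $G^2$ strictly convex and $C^1$. Then $G$ is convex, and $\Phi=(1+G^2)^{1/2}$ is strictly convex and $C^1$. Put
$$\psi=\Phi^*,\qquad S=\operatorname{int}\operatorname{dom}\psi,\qquad\xi=\nabla\Phi.$$
By Legendre duality [13, Theorems 26.1 and 26.5], $\psi$ is a kernel on $S$, its subdifferential is empty outside $S$, and $\xi$ is a homeomorphism of $R^n$ onto $S$ with inverse $\nabla\psi$. Moreover $\xi(0)=0$. Since $G\le\Phi\le G+1$, the set $S$ is bounded and $\psi$ is bounded on it. For $G=\|\cdot\|$ we get $\psi=\psi_0$ and $\xi(y)=y(1+\|y\|^2)^{-1/2}$.

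**Lemma 5.1.** *Let $f\ge0$ and $f(0)=0$, and let $f$ agree on $\bar S$ with a finite convex function $\tilde f$. Let $\theta$ be a $1$-Lipschitz map of $[0,l]$ into the unit sphere such that $f(\xi(R\theta(0)))=0$ for all $R\ge0$. Let $\delta,\kappa,L,\bar R>0$. Assume that for all $t\in[0,l]$ and $R\ge\bar R$ there is $\mu\in[0,L]$ with*
$$\bar B(\mu\theta(t),\kappa)\subset\partial_\delta f\big(\xi(R\theta(t))\big)+\bar B(0,\delta).\tag{5.1}$$
*Then some $\delta$-trajectory with $x^{(0)}=0$ and $\lambda_k\equiv1$ satisfies*
$$\limsup_{k\to\infty}f(x^{(k)})\ge\sup_{R\ge\bar R}f\big(\xi(R\theta(l))\big).$$

*Proof.* For each $R_0\ge\bar R$ we construct a finite $\delta$-trajectory with unit steps which starts at $0$, passes through $\xi(R_0\theta(l))$ and ends at $0$. Concatenating such loops proves the lemma.

We build the ascent backwards. Put $t_0=l$. Given $(t_j,R_j)$, let $\mu_j$ be the corresponding number in (5.1), and set
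$$y_j=R_j\theta(t_j),\qquad R_{j+1}=R_j+\mu_j,\qquad t_{j+1}=\max\{0,\ t_j-\kappa/R_{j+1}\}.$$
Then
$$y_{j+1}-y_j=\mu_j\theta(t_j)+R_{j+1}\big(\theta(t_{j+1})-\theta(t_j)\big)\in\bar B(\mu_j\theta(t_j),\kappa).$$
Hence the step from $\xi(y_{j+1})$ to $\xi(y_j)$ satisfies (1.4). Since $R_j\le R_0+jL$, the series $\sum1/R_j$ diverges, and so $t_J=0$ for some $J$.

We have $0\in\partial f(\xi(y))$ for all $y\in[0,y_J]$. Subdividing this segment into pieces of length at most $\delta$ gives a $\delta$-trajectory from $0$ to $\xi(y_J)$. This completes the ascent.

For the return put $z_0=\xi(y_0)$, and let $z_{k+1}$ minimize $\tilde f+\delta\|\cdot\|+D(\cdot,z_k)$. A minimizer exists because $\psi$ is lower semicontinuous with bounded domain. By the sum rule it lies in $S$, and
$$\nabla\psi(z_k)-\nabla\psi(z_{k+1})\in\partial f(z_{k+1})+\bar B(0,\delta).$$
Inequality (2.2) for these exact steps, with objective $\tilde f+\delta\|\cdot\|$ and $u=0$, gives $\delta\sum_{k\ge1}\|z_k\|\le D(0,z_0)$. Thus $z_k\to0$, and $\|\nabla\psi(z_k)\|\le\delta$ for some $k$. As $0\in\partial f(0)$, the step from this $z_k$ to $0$ satisfies (1.4). ∎

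## 6. Proof of Theorem 1.4

In all four examples $f_*=0$, and $f$ is continuous on the compact set $\bar S$. To disprove stability it therefore suffices to find, for every $\delta>0$, a $\delta$-trajectory with unit steps for which $\limsup f(x^{(k)})$ is at least a fixed positive number.

*(i)* Choose an even $p\ge2$ with $p/(2p-2)<\alpha$, and put
$$F(x)=\|x\|^2-1+x_2^p,\qquad f=\max\{0,F\}.$$
For $\delta\le1$ let $\theta(t)=(\cos t,\sin t)$ on $[0,l]$, where $l\in(0,\pi/2)$ is defined by $p(\sin l)^{p-1}=\sqrt\delta$. The function $f$ vanishes on the segment $[0,\theta(0)]$. We check (5.1) with $\kappa=\delta$ at $x=r\theta(t)$, $0<r<1$.

If $F(x)\le0$, take $\mu=0$. If $F(x)>0$, then for all $u$,
$$f(u)\ge f(x)+\langle\nabla F(x),u-x\rangle+\|u-x\|^2 .$$
Therefore $\bar B(\nabla F(x),2\sqrt\delta)\subset\partial_\delta f(x)$. Since $\|\nabla F(x)-2r\theta(t)\|\le\sqrt\delta$, we can take $\mu=2r$. Lemma 5.1 gives a trajectory with
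$$\limsup_k f(x^{(k)})\ge(\sin l)^p=(\sqrt\delta/p)^{p/(p-1)},$$
which exceeds $\delta^\alpha$ for small $\delta$.

*(ii) and (iii)* Whitney [14] constructed, for every $m\ge2$, a $C^{m-1}$ function on $R^m$ which is not constant on an arc of its critical points. Take $m=n-1$, cut the function off, and transfer it to the unit sphere by a chart. After adding a constant we obtain a $C^{n-2}$ function $W$ on the sphere, a connected set $\Gamma$ of its critical points, and $\theta_0,\theta_1\in\Gamma$ with
$$W(\theta_0)=0<W(\theta_1).$$
Extend $W$ to $R^n$ by multiplying $W(x/\|x\|)$ by a smooth function of $\|x\|$ which has compact support in $(0,\infty)$ and equals $1$ on $[1/2,2]$. Then $\nabla W=0$ on $\Gamma$. Since $n\ge4$, the Hessian of $W$ is continuous and bounded.

Put $\chi(t)=te^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. This function is $C^\infty$, convex, nondecreasing and definable in $R_{\exp}$. Fix a small $\tau>0$.

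For (ii) take $G=\|\cdot\|$ and
$$f(x)=\chi\big(\|x\|^2-1+\tau W(x)\big).$$
The inner function is convex for small $\tau$, so $f$ is convex and of class $C^{n-2}$. For a unit vector $\theta$ and $R\ge1$ we have $\xi(R\theta)=r\theta$ with $r\in(1/2,1)$, and $\nabla W(r\theta)=r^{-1}\nabla W(\theta)$.

For (iii) take
$$G(y)=\|y\|\big(1+\tau W(y/\|y\|)\big),\qquad f(x)=\chi(\|x\|^2-1).$$
The function $G^2$ is $C^1$, and off the origin its Hessian is uniformly $2I+O(\tau)$. Hence it is strictly convex. For a unit vector $\theta$,
$$\xi(R\theta)=r\big[(1+\tau W(\theta))\theta+\tau\nabla W(\theta)\big],$$
where $r=G(R\theta)/\Phi(R\theta)\in[0,1)$ tends to $1$ as $R\to\infty$.

In both cases these formulas give the following three facts.

- $f(\xi(R\theta_0))=0$ for all $R\ge0$.
- $f(\xi(R\theta_1))$ has a positive limit $c_1$ as $R\to\infty$.
- There is $L>0$ such that, for all unit vectors $\theta$ and all $R\ge1$, we have $\nabla f(\xi(R\theta))=\mu\theta+\nu\nabla W(\theta)$ with some $\mu,\nu\in[0,L]$.

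Let $\delta>0$. The open subset of the sphere on which $L\|\nabla W\|<\delta/2$ contains the connected set $\Gamma$. It therefore contains a piecewise geodesic path from $\theta_0$ to $\theta_1$. Parametrized by arc length, this path satisfies (5.1) with $\kappa=\delta/2$ and $\bar R=1$. Lemma 5.1 gives a $\delta$-trajectory with $\limsup f(x^{(k)})\ge c_1$.

*(iv)* Let $f(x)=\max\{0,x_2\}$ on the closed unit disc and $f=\infty$ outside it. Let $\theta(t)=(\cos t,\sin t)$ on $[0,\pi/2]$. Take $x=r\theta$, where $\theta=\theta(t)$ and $0<r<1$, and take $v\in\bar B(\mu\theta,1)$ with $\mu>2$. Write $v=v_0+w$, where $v_0\in\partial f(x)$. Then $\|v_0\|\le1$, so $w\in\bar B(\mu\theta,2)$ and
$$\sup_{\|u\|\le1}\langle w,u-x\rangle=\big(\|w\|-\langle w,\theta\rangle\big)+(1-r)\langle w,\theta\rangle\le\frac2{\mu-2}+(1-r)(\mu+2).$$
This is at most $\delta$ if we first fix $\mu$ large and then require $r$ to be close to $1$. In that case $v\in\partial_\delta f(x)$. Thus (5.1) holds with $\kappa=1$ and large $\bar R$, and Lemma 5.1 gives $\limsup f(x^{(k)})\ge1$. ∎

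**Remark 6.1.** Let $\psi=\psi_0$ on the disc and $f(x)=\langle c,x\rangle$ with $c\ne0$. Then $T_1x=\xi(\nabla\psi(x)-c)$. Since $\|\xi'(y)\|\le(1+\|y\|^2)^{-1/2}$, we have $\|T_1x-x\|\to0$ uniformly as $\|x\|\to1$. The exact iterates approach the unit circle. Once they are close enough to it, all sufficiently short steps along a concentric circle satisfy both (1.2) and (1.3). So under these criteria the iterates can go round the disc forever, whatever $\delta>0$ is.

## 7. Proof of Theorem 1.5

Assume (B), and put
$$V(x)=\min\{D(u,x):\ u\in X_*\},\qquad x\in S.$$
This function is bounded on compact subsets of $S$. By Lemma 2.2, $\rho(x,X_*)$ is small whenever $V(x)$ is small.

**Lemma 7.1.** *For every $\beta>0$ there is $a\in(0,1]$ such that $V\le\beta$ on $X(a)\cap S$, and every $\delta$-trajectory with $0\le\eta\le a/2$ satisfies*
$$V(x^{(k+1)})\le\max\{\beta,\ V(x^{(k)})-\lambda_ka/2\}.\tag{7.1}$$

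*Proof.* Every sequence $x_j\in X(1/j)\cap S$ has a subsequence converging to a point of $X_*$. Along it $V(x_j)\to0$ by (B). This proves the existence of $a$ with the first property.

If $f(x^{(k+1)})\le a$, then (7.1) is clear. Otherwise apply (2.2) with a point $u\in X_*$ at which $V(x^{(k)})$ is attained. By (2.1) the bracket in (2.2) is at least $a-\eta\ge a/2$. Hence $D(u,x^{(k+1)})\le V(x^{(k)})-\lambda_ka/2$. ∎

Iterating (7.1) gives $V(x^{(k)})\le\max\{\beta,V(x^{(0)})-\sigma_ka/2\}$. This proves part (i) of Theorem 1.5.

Now assume the hypotheses of part (ii), and extend $\psi$ by $\infty$ outside $\bar S$. Every vector is a gradient of $\psi$ at a point of $S$. By strict convexity it is not a subgradient at any other point. Hence $\partial\psi$ is empty on $\partial S$, and $\|\nabla\psi\|\to\infty$ along sequences converging to a point of $\partial S$.

The point $T_\lambda x$ exists by (A) and is unique. By the sum rule [13, Theorem 23.8] it lies in $S$, and the step from $x$ to $T_\lambda x$ satisfies (1.4) with $\delta=0$.

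**Lemma 7.2.** *Let $Y\subset S$ be bounded and let $M,\beta'>0$. There is $r>0$ such that $V(x)\le V(z)+\beta'$ whenever $z\in Y$, $V(z)\le M$, $x\in S$ and $\|x-z\|\le r$.*

*Proof.* Suppose not. Passing to subsequences, we find $z_j,x_j\in S$ with a common limit $\bar z$, and $u_j\to u$ in $X_*$, such that
$$D(u_j,z_j)\le M,\qquad D(u,x_j)>D(u_j,z_j)+\beta'.\tag{7.2}$$

Let $X_*\subset S$. For all $e$ in a small ball about $0$, the inequality $D(u_j+e,z_j)\ge0$ gives
$$\langle\nabla\psi(z_j),e\rangle\le M+\psi(u_j+e)-\psi(u_j).$$
So $\nabla\psi(z_j)$ is bounded, and $\bar z\in S$. Both distances in (7.2) then tend to $D(u,\bar z)$, a contradiction.

Let $\psi$ be separable, so that $D=\sum_iD_i$, where $D_i\ge0$ depends only on the $i$th coordinates. If $\bar z_i$ is interior to its interval, then $D_i(u,x_j)$ and $D_i(u_j,z_j)$ have the same limit. If $\bar z_i$ is an endpoint, then $|\psi_i'|$ tends to infinity there, and the bound $D_i(u_j,z_j)\le M$ forces the $i$th coordinate of $u$ to equal $\bar z_i$. Then $D_i(u,x_j)\to0$ by (B). Summing over $i$, we again contradict (7.2). ∎

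*Proof of part (ii).* Let $Z$, $\bar\lambda_0$ and $\epsilon$ be given. Choose $\beta\in(0,\bar\lambda_0\epsilon/4]$ so that $V(x)\le2\beta$ implies $\rho(x,X_*)\le\epsilon$. Take $a$ from Lemma 7.1, and put
$$M=\max\{2\beta,\ \sup\nolimits_ZV\},\qquad\beta'=\min\{\beta,\ \bar\lambda_0a/4\}.$$
Take $r$ from Lemma 7.2 for $Y=X(M/\bar\lambda_0)\cap S$. We claim that, for small $\delta$ and under either criterion, $V(x^{(k)})\le M$ implies
$$V(x^{(k+1)})\le\max\{2\beta,\ V(x^{(k)})-\bar\lambda_0a/4\}.\tag{7.3}$$

Let $z=T_{\lambda_k}x^{(k)}$. Comparison with the points of $X_*$ gives
$$f(z)+\lambda_k^{-1}D(z,x^{(k)})\le\lambda_k^{-1}V(x^{(k)}),\tag{7.4}$$
so $z\in Y$. By Lemma 7.1,
$$V(z)\le\max\{\beta,\ V(x^{(k)})-\bar\lambda_0a/2\}\le M.$$
Hence Lemma 7.2 gives (7.3) whenever $\|x^{(k+1)}-z\|\le r$. This settles the criterion (1.2), with $\delta\le r$.

Under (1.3), inequality (7.4) gives
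$$f(x^{(k+1)})\le\lambda_k^{-1}V(x^{(k)})+\delta.\tag{7.5}$$
Let $\delta\le a/2$. If $\lambda_k\ge2M/a$, then $x^{(k+1)}\in X(a)$, so $V(x^{(k+1)})\le\beta$. If $\lambda_k<2M/a$, apply (2.2) to the exact step from $x^{(k)}$ to $z$, with $u=x^{(k+1)}$. Combined with (1.3), it gives
$$D(x^{(k+1)},z)\le\lambda_k\delta\le2M\delta/a .$$
By (7.5), $x^{(k+1)}$ lies in the compact set $X(M/\bar\lambda_0+1)$. Lemma 2.2 therefore gives $\|x^{(k+1)}-z\|\le r$ for small $\delta$. The claim is proved.

By induction, (7.3) holds for all $k$. Thus $V(x^{(k)})\le2\beta$, and so $\rho(x^{(k)},X_*)\le\epsilon$, for all $k\ge4M/(\bar\lambda_0a)$. Under (1.3) with $\delta\le\epsilon/2$, inequality (7.5) also gives $f(x^{(k+1)})\le\epsilon$ for these $k$. It remains to take $n_0=\lceil4M/(\bar\lambda_0a)\rceil+1$. ∎
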